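# When Is a Cross the Best Set of Entries to Read? Sharp Bounds for Low Rank Approximation at Sublinear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-Approximation and sketching with very sparse matrices both compute a Low Rank Approximation (*LRA*) from a few whole rows and columns of the input. We ask whether this is the best use of a given number of entries. We answer for the $n\times n$ perturbed two-sided factor-Gaussian matrices of Luan, Pan, Svadlenka and Zhao, allowing any fixed perturbation with small entries.

Let an adaptive algorithm read about $2nl$ entries and output a matrix of rank $r$, where $r\le l=o(n)$. Define $\lambda>r$ by $\lambda-r-r\ln(\lambda/r)=2\ln(n/l)$. Whenever a near-optimal output is possible, the least achievable relative excess of the squared Frobenius error over that of the truncated SVD is
$$(1+o(1))\,\frac{2r^2}{l\,\max\{\lambda,\,2r\}}.$$
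For algorithms that read rows and columns it is $(1+o(1))\,2r^2/(l\lambda)$, and two Cross-Approximation steps attain it. Thus a cross is optimal up to the rank $r=\frac{2}{1-\ln 2}\ln\frac nl\approx 6.52\ln\frac nl$. Beyond this rank scattered entries are better, by a factor that grows to 2.

## 1. Introduction

**1.1. Background for LRA.** An algorithm that reads a small fraction of a matrix cannot approximate every input well. Nevertheless, Cross-Approximation (*C-A*) iterations, which alternately select rows and columns of large volume [GOSTZ10], are accurate in practice.

To explain such behavior, Luan, Pan, Svadlenka and Zhao [LPSZ19] fix the algorithm and randomize the input. One of their models is a *perturbed factor-Gaussian matrix*. Its two-sided form is
$$M=U\Sigma V^T+E,$$
where $U$ and $V$ are $n\times r$ Gaussian matrices, $\Sigma$ is diagonal, and $E$ is a small constant matrix. They prove that a fixed sketch with $l>22(r-1)$ orthonormal columns, however sparse, is likely to give an error within a factor of $\sqrt{1+100n/l}$ from optimal.

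Their sparse sketches have one feature in common with C-A iterations: both touch $M$ along a *cross*, that is, a union of rows and columns. Nothing in the model requires this. Is a cross the best set of entries to read, and how accurate can the output be?

**1.2. Our results.** Let $M_r$ be the rank-$r$ truncated SVD of $M$. We measure an output $N$ of rank at most $r$ by its *excess*
$$\operatorname{exc}(N):=\frac{\|M-N\|_F^2}{\|M-M_r\|_F^2}-1 .$$
Our budget is $(2+o(1))nl$ entries, the size of a cross of $l$ rows and $l$ columns. With $\lambda$ as in the abstract, write
$$\varepsilon_{\rm cross}:=\frac{2r^2}{l\lambda},\qquad \varepsilon_{\rm opt}:=\frac{2r^2}{l\max\{\lambda,2r\}}=\min\Big\{\varepsilon_{\rm cross},\frac rl\Big\}. \tag{1.1}$$

**Main result 1** (Cor. 4.1). Two deterministic C-A steps with $l$ rows and $l$ columns have mean excess at most $(1+o(1))(2\tau_*+\tau_*^2)$, where
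$$\tau_*:=\min\Big\{\frac{r}{2\ln(n/l)},\ \frac{r^2}{(l-r+1)\lambda}\Big\}. \tag{1.2}$$
For $l/r\to\infty$ this gives $\varepsilon_{\rm cross}$. For $l=r$ the error factor is about $1+r/(2\ln(n/r))$. In particular, for $r=o(\ln n)$ the plain skeleton approximation is asymptotically as accurate as the SVD.

**Main result 2** (Thm. 5.1 and Cor. 5.1). No algorithm within the budget, even an adaptive and randomized one, can guarantee an excess below $(1-o(1))\varepsilon_{\rm opt}$. No algorithm that reads a cross can guarantee less than $(1-o(1))\varepsilon_{\rm cross}$. Both bounds are attained whenever they tend to 0.

The two bounds coincide if and only if $\lambda\ge2r$, that is,
$$r\le \frac{2}{1-\ln 2}\,\ln\frac nl . \tag{1.3}$$
As $r/\ln(n/l)\to\infty$, their ratio tends to 2.

The threshold has a simple explanation. Let $u_i$ and $v_j$ be the rows of $U$ and $V$. An entry $(i,j)$ carries an amount $|v_j|^2$ of information about $u_i$ and an amount $|u_i|^2$ about $v_j$. A scattered entry is therefore worth about $r+r$. The $l$ longest vectors $v_j$ have squared length about $\lambda$. An entry in one of their columns is worth $\lambda$ to its row, and it is wasted on its column, which is already well determined. So the comparison is between $2r$ and $\lambda$.

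**1.3. Scope of the results.** Our estimates are asymptotic and concern square matrices and the Frobenius norm. The constant in (1.3) reflects the Gaussian law of the factors. We assume nothing about the condition number of $\Sigma$ or the structure of $E$, but we bound the entries of $E$ (Assumption 2.1). This condition neither implies nor follows from the bound on $\|E\|_F$ in [LPSZ19], whose theorem also covers one-sided inputs.

Optimality refers to the number of entries read. The algorithms of Sec. 3 also use a sublinear number of flops when $l^2r\ln^2n=o(n)$. In one range of small budgets, however, we reach the sharp constant by an exhaustive search (Appendix B).

**1.4. Related work.** For the same model, [PLSZ19] bounds the spectral error of CUR approximation within a factor of order $n/l$. Osinsky [O17] analyzed C-A iterations on random inputs for $r=1$ in the entrywise maximum norm.

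Every matrix has an $r\times r$ cross with Frobenius error factor at most $r+1$ [ZO18], which can be found by reading the whole matrix [CK20]. For random matrices, Zamarashkin and Osinsky [ZO21] obtained on average the factor $(1+\tau)^2$ with $\tau=r/(l-r+1)$. This is the closest predecessor of Main result 1. In our model we divide this $\tau$ by at least $\lambda/r$, for indices computed from a few entries of the perturbed matrix itself.

Huang [H26] showed that, for fixed indices and vanishing isotropic noise, optimizing CUR reduces to two A-optimal design problems. The exchange algorithm and identity that we use are from [GOSTZ10, OZ18, O18]. The quantity $2\ln(n/l)$ in Lemma 4.1 is familiar from Gluskin's work on Gaussian polytopes [G88].

For uniformly scattered entries and independent Gaussian noise, Chen, Fan, Ma and Yan [CFMY19] found the sharp error of matrix completion, which corresponds to the term $r/l$ in (1.1). We borrow two ideas used there: a debiasing correction, and a lower bound that reveals one factor to the algorithm. Our upper bound allows any fixed small perturbation, and our lower bound covers all adaptive choices of entries. Other benefits of adaptivity are studied in [KS14], and optimal random embeddings in [EW26]. We know of no earlier sharp comparison of crosses with all adaptive sampling patterns.

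**1.5. Organization of the paper.** Sec. 2 contains background, and Sec. 3 states the algorithms. We prove upper bounds in Sec. 4 and lower bounds in Sec. 5. Appendix A estimates $\chi^2$ tails. Appendix B treats small budgets.

## 2. Background on matrix computations

### 2.1. Definitions and a lemma

- $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $|x|$ is the length of a vector.
- $A^+$, $\sigma_j(A)$ and $A_r$ are the pseudo inverse, the singular values and the rank-$r$ truncation of $A$. The orthogonal projector onto its column space is $P_A$.
- $A_{\mathcal I}$ consists of the rows of $A$ indexed by $\mathcal I$, and $A_{:,\mathcal J}$ of the columns indexed by $\mathcal J$.
- We let $n\to\infty$. All other data may depend on $n$, subject to $1\le r\le l=o(n)$. *Whp* means with probability tending to 1. All estimates are uniform in $\Sigma$ and $E$.
- We write $\operatorname{exc}(N)\lesssim\varepsilon$ if $\mathbb E[\operatorname{exc}(N)1_{\mathcal G}]\le(1+o(1))\varepsilon$ for some event $\mathcal G$ that holds whp. This is the meaning of "mean excess" above.

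Write
$$h:=\ln\frac nl,\qquad s:=l+\ln n,\qquad \varphi(t):=\frac12\Big(t-r-r\ln\frac tr\Big),\qquad \Lambda:=\max\{\lambda,2r\}.$$
Then $h\to\infty$ and $\varphi(\lambda)=h$. Since $t/4-r/2\le\varphi(t)\le t/2$ for $t\ge r$, we have
$$2h\le\lambda\le\Lambda\le 4h+2r\le4s,\qquad \varepsilon_{\rm opt}\ge\frac1{2s^2},\qquad \frac rn=o(\varepsilon_{\rm opt}). \tag{2.1}$$

The next lemma expresses a known curvature bound for the set of rank-$r$ matrices (cf. [FL18]).

**Lemma 2.1.** *Let $\sigma_r(A)>0$, $\rho=\sigma_{r+1}(A)/\sigma_r(A)$ and $\operatorname{rank}N\le r$. Then*
$$\Big|\,\|A-N\|_F^2-\|A-A_r\|_F^2-\|N-A_r\|_F^2\Big|\le\rho\,\|N-A_r\|_F^2 .$$

*Proof.* The left side equals $2|\langle A-A_r,A_r-N\rangle|$, so assume $\rho>0$. For $t=\pm1/\rho$, the matrix $A_r$ is a best rank-$r$ approximation of $A_r+t(A-A_r)$. Hence $\|A_r-N\|_F^2+2t\langle A-A_r,A_r-N\rangle\ge0$ for both signs. ∎

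### 2.2. Gaussian and factor-Gaussian matrices

A *Gaussian* matrix has independent standard normal entries. We use three known facts.

- **(G1)** For $m\ge r$, the singular values of an $m\times r$ Gaussian matrix lie within $\sqrt r+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [DS01]. For $m=n$, whp all its rows have length at most $\sqrt r+2\sqrt{\ln n}$.
- **(G2)** An $r\times r$ Gaussian matrix $G$ satisfies $\mathbb P\{\|G^{-1}\|_2\ge x\}\le2.35\sqrt r/x$ [SST06].
- **(G3)** Let $g$ be a centered Gaussian vector, $d$ an independent vector, and $B$ a constant matrix. Then $|B(g+d)|$ stochastically dominates $|Bg|$ [A55].

**Assumption 2.1.** $M=\tilde M+E$ and $\tilde M=U\Sigma V^T$. Here $U$ and $V$ are independent $n\times r$ Gaussian matrices, $\Sigma$ is a constant diagonal matrix with least diagonal entry $\sigma>0$, and $E\ne0$ is a constant matrix such that
$$\eta:=\max_{i,j}|E_{ij}|/\sigma\le s^{-4}.$$

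We have not optimized the exponent 4. Write $P_*:=P_{M_r}$ and $Q_*:=P_{M_r^T}$, and let
$$\xi:=\|E\|_F^2-\|M-M_r\|_F^2\ge0 .$$

**Lemma 2.2.** *(i) If $n$ is large and $\sigma_r(U),\sigma_r(V)\ge\sqrt{n/2}$, then*
$$\sigma_r(\tilde M)\ge\frac{\sigma n}2,\qquad\sigma_r(M)\ge\frac{\sigma n}3,\qquad \sigma_{r+1}(M)\le\|E\|_F\le\eta\sigma n,$$
*and both $\|P_*-P_U\|_2$ and $\|Q_*-P_V\|_2$ are at most $3\eta$.*

*(ii) $\mathbb E\,\xi=O(r/n+\eta^2)\|E\|_F^2=o(\varepsilon_{\rm opt})\|E\|_F^2$. In particular, $\|M-M_r\|_F=(1-o(1))\|E\|_F$ whp.*

*Proof.* The bounds on singular values follow from Weyl's inequalities. Since $M(I-P_V)=E(I-P_V)$, we have $\sigma_r(M)\|Q_*(I-P_V)\|_2\le\|E\|_2$. For projectors of equal rank, $\|Q_*(I-P_V)\|_2=\|Q_*-P_V\|_2$. Transposition completes (i).

Under the hypothesis of (i),
$$\|M-M_r\|_F^2\ge\|(I-P_U)E(I-Q_*)\|_F^2\ge\|E\|_F^2-\|P_UE\|_F^2-\|EQ_*\|_F^2 .$$
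Hence $\xi\le\|P_UE\|_F^2+2\|EP_V\|_F^2+18\eta^2\|E\|_F^2$. Now $\mathbb EP_U=\mathbb EP_V=(r/n)I$. The hypothesis of (i) fails with probability exponentially small in $n$, and always $\xi\le\|E\|_F^2$. Together with (2.1) and Markov's inequality, this gives (ii). ∎

## 3. LRA from crosses and scattered entries: three algorithms

**Definition 3.1.** A *selection rule*, possibly randomized, inspects the last $n-r$ rows of an $n\times r$ matrix $X$ and returns a set $\mathcal I\subset\{r+1,\dots,n\}$ of size $l$. We require two symmetries, for almost all $X$.

- The law of $\mathcal I$ is unchanged if we change the signs of rows, or multiply $X$ on the right by a nonsingular matrix.
- A permutation of the last $n-r$ rows permutes the law of $\mathcal I$ accordingly.

The rule has *quality* $\tau$ if the following holds whenever those rows are independent with laws $\mathcal N(d_i,I_r)$ and $|d_i|\le1/s$: whp, uniformly in the $d_i$, the matrix $X_{\mathcal I}$ has rank $r$ and $\|X_{\mathcal I}^+\|_F^2\le(1+o(1))\tau$.

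**Algorithm 3.1** (Maxvol; cf. [GOSTZ10, O18]).

INPUT: An $n\times r$ matrix $X$ and an integer $l\ge r$.

OUTPUT: A set $\mathcal I\subset\{r+1,\dots,n\}$ of size $l$.

INITIALIZATION: Discard the first $r$ rows and orthonormalize the columns, obtaining $Q$. Select $r$ rows by QR factorization of $Q^T$ with column pivoting. Add the $l-r$ longest remaining rows of $Q$.

COMPUTATIONS: Let $\theta:=r/(l\ln n)$. While an exchange of one index increases $\det(Q_{\mathcal I}^TQ_{\mathcal I})$ by a factor exceeding $1+\theta$, perform the best such exchange.

This is a selection rule. Ties have probability 0, since the compared quantities are distinct rational functions of $X$. The determinant starts at $n^{-r}$ or more and never exceeds 1. So there are $O(l\ln^2n)$ exchanges, each costing $O(nlr)$ flops.

**Algorithm 3.2** (Two C-A steps).

INPUT: An $n\times n$ matrix $M$, integers $r\le l$, and a selection rule.

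OUTPUT: A matrix $N$ of rank at most $r$, in factored form.

COMPUTATIONS:

1. Apply the rule to $X:=M_{:,\{1,\dots,r\}}$ and obtain $\mathcal I$.
2. Read $M_{\mathcal I}$. Apply the rule to $Y:=(X_{\mathcal I}^+M_{\mathcal I})^T$ and obtain $\mathcal J$.
3. Read $M_{:,\mathcal J}$. Output $N:=M_{:,\mathcal J}(Y_{\mathcal J}^+)^TY^T$.

**Remark 3.1.** The output is a CUR approximation with nucleus $(Y_{\mathcal J}^+)^TX_{\mathcal I}^+$. For $l=r$ it is the usual skeleton $M_{:,\mathcal J}M_{\mathcal I,\mathcal J}^{-1}M_{\mathcal I}$. The algorithm reads at most $2l+r$ rows and columns. With Alg. 3.1 it is deterministic and uses $O(nl^2r\ln^2n)$ flops.

**Algorithm 3.3** (A small cross with a scattered correction).

INPUT: An $n\times n$ matrix $M$ and integers $r\le l$.

OUTPUT: As in Alg. 3.2.

COMPUTATIONS:

1. Run Alg. 3.2 with Alg. 3.1 and with $l_0:=\lceil\sqrt{lr}\,\rceil$ in place of $l$. Keep $X$, $Y$ and the output $N_0$.
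2. Draw $q:=2nl$ independent uniform positions $(i_t,j_t)$. For $R:=M-N_0$, form the sparse matrix $\hat R:=\frac{n^2}q\sum_tR_{i_tj_t}e_{i_t}e_{j_t}^T$.
3. Let $\mathcal P(Z):=Z-(I-P_X)Z(I-P_Y)$ and $A:=N_0+\mathcal P(\hat R)$. Output $N:=A_r$.

**Remark 3.2.** For $l/r\to\infty$ this algorithm reads $(2+o(1))nl$ entries. Since $\operatorname{rank}A\le2r$, steps 2 and 3 use $O(nlr)$ flops.

## 4. Output error bounds

### 4.1. Auxiliary results

**Lemma 4.1.** *Alg. 3.1 has quality $\tau_*$ of (1.2).*

*Proof.* Let $x_i$ be the rows of $X$, written as column vectors. All indices in this proof exceed $r$. For a set $\mathcal I$ of size $l$, put $A:=(X_{\mathcal I}^TX_{\mathcal I})^{-1}$ and $p_i:=x_i^TAx_i$ for $i\in\mathcal I$. Then $0\le p_i\le1$, $\sum p_i=r$, and
$$\|X_{\mathcal I}^+\|_F^2=\operatorname{tr}A=\sum_{i\in\mathcal I}|Ax_i|^2 .$$
Exchanging $i\in\mathcal I$ for $j\notin\mathcal I$ multiplies the determinant by $(1-p_i)(1+x_j^TAx_j)+(x_j^TAx_i)^2$. At termination, therefore,
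$$(1-p_i)\,x_j^TAx_j+(x_j^TAx_i)^2\le p_i+\theta .$$
Drop the first term, or sum over $i\in\mathcal I$, to obtain
$$(x_j^TAx_i)^2\le p_i+\theta,\qquad (l-r+1)\,x_j^TAx_j\le r+l\theta. \tag{4.1}$$

Fix $0<\gamma<1$. Let $x$ have law $\mathcal N(d,I_r)$, let $B$ be a constant positive definite matrix, and let $b$ be a constant vector. We claim that each of the events
$$x^TBx\ge(1-\gamma)^2\frac\lambda r\operatorname{tr}B,\qquad (x^Tb)^2\ge2(1-\gamma)h|b|^2 \tag{4.2}$$
has probability at least $p:=c\gamma^3e^{-(1-\gamma/2)h}$, for an absolute constant $c>0$.

By (G3) we may take $d=0$. Then $w:=x/|x|$ is independent of $|x|$. The variable $w^TBw$ has mean $\operatorname{tr}B/r$ and second moment at most $3(\operatorname{tr}B/r)^2$. By the Paley–Zygmund inequality, it is at least $1-\gamma$ times its mean with probability at least $\gamma^2/3$. Lemma A.1(ii), applied to $|x|^2$, now gives the claim for the first event. For the second, apply that lemma with $r=1$ and use $\lambda\ge2h$.

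For a fixed $\mathcal I$, consider the $l+1$ tests (4.2) given by $B=A$ and by $b=Ax_i$, $i\in\mathcal I$. At least $n/2$ rows lie outside $\mathcal I$, and they are independent of these tests. The probability that, for some $\mathcal I$, some test is passed by no outside row is at most
$$\binom nl(l+1)e^{-pn/2}\le\exp\Big(l(h+2)-\tfrac c2\gamma^3\,l\,e^{\gamma h/2}\Big)\to0 .$$
Otherwise substitute the passing rows into (4.1). This gives
$$\operatorname{tr}A\le\frac{r+l\theta}{2(1-\gamma)h},\qquad \operatorname{tr}A\le\frac{r(r+l\theta)}{(1-\gamma)^2(l-r+1)\lambda}.$$
Finally, $l\theta=o(r)$ and $\gamma$ is arbitrary. ∎

The selected rows depend on $E$, so they could favor the places where $E$ is large. The next lemma shows that this effect is negligible for every selection rule.

**Lemma 4.2.** *Let the first $r$ rows of $X$ be constant. Let the others be independent with laws $\mathcal N(d_i,I_r)$, where $|d_i|\le\delta\le s^{-11/4}$. Let a selection rule return $\mathcal I$, and define the $n\times n$ matrix $K$ by $KZ=XX_{\mathcal I}^+Z_{\mathcal I}$. For $1\le\beta\le2$ and $r^2/(l\lambda)\le\tau\le2r$, let $\mathcal G$ be the event*
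$$\max_i|x_i|\le4\sqrt s,\qquad\|X\|_2^2\le\beta n,\qquad\operatorname{rank}X_{\mathcal I}=r,\qquad\|X_{\mathcal I}^+\|_F^2\le\tau .$$
*Then, for large $n$ and every constant matrix $Z$ with $n$ rows,*
$$\mathbb E\big[(\|Z-KZ\|_F^2-\|Z\|_F^2)1_{\mathcal G}\big]\le(\beta+o(1))\,\tau\|Z\|_F^2, \tag{4.3}$$
$$\mathbb E\big[\|Z_{\mathcal I}\|_F^21_{\mathcal G}\big]\le\frac{2l}n\|Z\|_F^2. \tag{4.4}$$

*Proof.* Let $\Pi$ interchange two of the last $n-r$ rows, or change the sign of one of them. It acts on the pair $(X,\mathcal I)$, preserves $\mathcal G$, and turns $K$ into $\Pi K\Pi^T$.

The logarithm of the joint density of the pair changes by $\langle x_i-x_j,d_j-d_i\rangle$ or by $-2\langle x_i,d_i\rangle$, respectively. On $\mathcal G$ both are at most $\kappa:=16\delta\sqrt s=o(1)$ in absolute value. Thus every function $\psi\ge0$ that vanishes outside $\mathcal G$ satisfies
$$\mathbb E\psi\le e^\kappa\,\mathbb E(\psi\circ\Pi). \tag{4.5}$$
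Averaging over interchanges gives $\mathbb P\{i\in\mathcal I,\ \mathcal G\}\le e^\kappa l/(n-r)$, which proves (4.4).

Put $B:=(K^TK-K-K^T)1_{\mathcal G}$ and $H:=\mathbb EB$. The left side of (4.3) equals $\operatorname{tr}(Z^THZ)$, so it suffices to bound the largest eigenvalue of $H$. Only the $l$ columns of $K$ indexed by $\mathcal I$ can be nonzero. On $\mathcal G$ we have $K_{ii}\ge0$ and $\|K\|_F^2\le\beta n\tau$.

*Diagonal entries.* If $i\le r$, then $H_{ii}=0$. If $i>r$, apply (4.5) to $(K^TK)_{ii}1_{\mathcal G}$ and average over interchanges. This gives $H_{ii}\le e^\kappa\beta n\tau/(n-r)$.

*Other entries.* If $i,j\le r$, then $B_{ij}=0$. For any other pair $i\ne j$, some sign change negates $B_{ij}$. Applying (4.5) to its positive and negative parts gives $|H_{ij}|\le2\kappa\,\mathbb E|B_{ij}|$.

For $i>r$, averaging once more yields
$$\mathbb E\sum_j|B_{ij}|\le\frac{e^\kappa}{n-r}\,\mathbb E\big[(l\|K\|_F^2+2\sqrt{nl}\,\|K\|_F)1_{\mathcal G}\big]=O(l\tau+\sqrt{l\tau}).$$
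For $i\le r$ we have $\sum_j|B_{ij}|=\sum_j|K_{ij}|1_{\mathcal G}\le4\sqrt{sl\tau}$. By (2.1), $l\tau\ge1/(4s)$, so both bounds are $O(s^2\tau)$. Hence
$$\sum_{j\ne i}|H_{ij}|=O(\delta s^{5/2}\tau)=o(\tau).$$
Gershgorin's theorem completes the proof. ∎

### 4.2. Output errors of Alg. 3.2

**Theorem 4.1.** *Under Assumption 2.1, let Alg. 3.2 use a rule of quality $\tau$, where $r^2/(l\lambda)\le\tau\le r$. Then $\operatorname{exc}(N)\lesssim2\tau+\tau^2$.*

*Proof.* Put $\delta:=s^{5/4}\eta\le s^{-11/4}$. We use the event of Lemma 4.2 with $\beta=1+o(1)$ and with $\tau$ increased by a factor $1+o(1)$. Both terms $o(1)$ are chosen to tend to 0 slowly enough that the events below hold whp.

*The first step.* Condition on the first $r$ rows $U_0$ and $V_0$ of $U$ and $V$. By (G2), whp $\|V_0^{-1}\|_2\le s^{1/4}\sqrt r$. In this case
$$X=\hat X\Sigma V_0^T,\qquad \hat X:=U+D,\qquad D:=E_{:,\{1,\dots,r\}}V_0^{-T}\Sigma^{-1},$$
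and $D$ is a constant matrix with rows of length at most $rs^{1/4}\eta\le\delta$. The rule acts on $X$ as it does on $\hat X$.

Let $K_1$ and $\mathcal G_1$ be the matrix and the event of Lemma 4.2 for $\hat X$. Include the bound on $V_0^{-1}$ in $\mathcal G_1$. This event holds whp by (G1) and the quality of the rule.

Write $F:=\hat X_{\mathcal I}^+$. On $\mathcal G_1$ we have $FU_{\mathcal I}=I-FD_{\mathcal I}$ and $\|FD_{\mathcal I}\|_2\le\delta\sqrt{l\tau}=o(1)$. Hence $T:=(FU_{\mathcal I})^{-1}$ has norm at most 2. Define
$$Z:=E-UTFE_{\mathcal I}.$$
Since $FZ_{\mathcal I}=0$, we have $K_1Z=0$. Also $(I-K_1)U=-(I-K_1)D$. Therefore
$$Z=(I-K_1)E+\Delta,\qquad\Delta:=(I-K_1)DTFE_{\mathcal I}.$$
Using $l\tau\ge1/(4s)$, we get
$$\|(I-K_1)D\|_2\le\delta\sqrt n\,(1+\sqrt{2l\tau})=O(\delta\sqrt{nsl\tau}).$$
So (4.4) gives $\mathbb E[\|\Delta\|_F^21_{\mathcal G_1}]=O(\delta^2s^3\tau^2)\|E\|_F^2$. By (4.3), $\mathbb E[\|(I-K_1)E\|_F^21_{\mathcal G_1}]=O(s)\|E\|_F^2$.

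By the Cauchy–Schwarz inequality, the term $\Delta$ thus changes $\mathbb E[\|Z\|_F^21_{\mathcal G_1}]$ by at most $O(\delta s^2+\delta^2s^4)\tau\|E\|_F^2=o(\tau)\|E\|_F^2$. Now (4.3) yields
$$\mathbb E\big[(\|Z\|_F^2-\|E\|_F^2)1_{\mathcal G_1}\big]\le(1+o(1))\,\tau\|E\|_F^2. \tag{4.6}$$

*The second step.* Condition on $U$, $V_0$ and $\mathcal I$, and assume $\mathcal G_1$. Then $Z$ is constant, while the last $n-r$ rows of $V$ are still independent Gaussian vectors. Since $X_{\mathcal I}^+=(\Sigma V_0^T)^{-1}F$, we have
$$Y^T=(\Sigma V_0^T)^{-1}T^{-1}\Sigma\,\hat Y^T,\qquad\hat Y:=V+D',\qquad D':=(\Sigma^{-1}TFE_{\mathcal I})^T .$$
The matrix $D'$ is constant, with rows of length at most $2\eta\sqrt{l\tau}\le\delta$ for large $n$. Let $K_2$ and $\mathcal G_2$ be the matrix and the event of Lemma 4.2 for $\hat Y$. Then $\mathcal G:=\mathcal G_1\cap\mathcal G_2$ holds whp.

On $\mathcal G$ we have $M=U\Sigma\hat Y^T+Z$, $N=MK_2^T$ and $K_2\hat Y=\hat Y$. Hence
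$$M-N=Z(I-K_2)^T .$$
Apply (4.3) to $Z^T$ and then use (4.6):
$$\mathbb E\big[(\|M-N\|_F^2-\|Z\|_F^2)1_{\mathcal G}\big]\le(1+o(1))\,\tau(1+\tau)\|E\|_F^2 .$$

*Comparison with the optimum.* Since $M-Z$ has rank at most $r$, the variable $\|Z\|_F^2-\|M-M_r\|_F^2$ is nonnegative. Its expectation over $\mathcal G$ is therefore at most its expectation over $\mathcal G_1$. By (4.6) and Lemma 2.2(ii), the latter is at most $(1+o(1))\tau\|E\|_F^2$. Adding the two estimates gives
$$\mathbb E\big[(\|M-N\|_F^2-\|M-M_r\|_F^2)1_{\mathcal G}\big]\le(1+o(1))(2\tau+\tau^2)\|E\|_F^2. \tag{4.7}$$
Finally, intersect $\mathcal G$ with the event $\|M-M_r\|_F=(1-o(1))\|E\|_F$ of Lemma 2.2(ii). ∎

By (2.1), $r^2/(l\lambda)\le\tau_*\le r$ for large $n$. Lemma 4.1 thus gives the following result.

**Corollary 4.1.** *Under Assumption 2.1, Alg. 3.2 with Alg. 3.1 satisfies $\operatorname{exc}(N)\lesssim2\tau_*+\tau_*^2$. In particular, $\operatorname{exc}(N)\lesssim\varepsilon_{\rm cross}$ if $l/r\to\infty$ or if $l=r=o(\ln n)$.*

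In the last case we used that $r=o(h)$ implies $\lambda=(2+o(1))h$.

### 4.3. Output errors of Alg. 3.3

**Theorem 4.2.** *Under Assumption 2.1, let $l/r\to\infty$ and $\lambda\le2r$. Then Alg. 3.3 satisfies $\operatorname{exc}(N)\lesssim r/l$.*

*Proof.* The proof of Thm. 4.1 applies with $l_0$ in place of $l$, and the quality is $O(\sqrt{r/l})$. It gives $P_X=P_{U+D}$ and $P_Y=P_{V+D'}$, where the rows of $D$ and $D'$ have length at most $\delta:=s^{-11/4}$.

Restrict the event $\mathcal G$ of (4.7) so that all singular values of $U$ and $V$ are $(1+o(1))\sqrt n$ and all their rows have squared length $O(r+\ln n)$. Apply Lemma 2.1 to $M$, once with $N_0$ and once with $\tilde M$. By (4.7) and Lemma 2.2,
$$\mathbb E\big[(\|N_0-M_r\|_F^2+\|N_0-\tilde M\|_F^2)1_{\mathcal G}\big]=O(\sqrt{r/l})\,\|E\|_F^2. \tag{4.8}$$
By Markov's inequality, we may also assume $\|N_0-M_r\|_F\le\|E\|_F$ on $\mathcal G$.

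Since $N_0(I-P_Y)=0$, we have $\mathcal P(N_0)=N_0$. Hence
$$A-M_r=\mathcal P(\hat R-R)+(\mathcal P(M)-M_r),$$
and the first term has mean 0 given $M$.

*The bias.* Write
$$\mathcal P(M)-M_r=\mathcal P(M-M_r)-(I-P_X)P_*(M_r-N_0)(I-P_Y).$$
By Lemma 2.2(i) and the bounds on $D$ and $D'$, both $\|P_X-P_*\|_2$ and $\|P_Y-Q_*\|_2$ are $O(\delta)$. Also $P_*(M-M_r)=(M-M_r)Q_*=0$. So the squared Frobenius norm of the bias is $O(\delta^2)\|E\|_F^2=o(r/l)\|E\|_F^2$.

*The variance.* Put $w_{ij}:=(|u_i|+\delta)^2+(|v_j|+\delta)^2$. On $\mathcal G$,
$$\|\mathcal P(e_ie_j^T)\|_F^2\le(P_X)_{ii}+(P_Y)_{jj}\le(1+o(1))\,w_{ij}/n .$$
The positions are independent, so
$$\mathbb E\big[\|\mathcal P(\hat R-R)\|_F^2\,\big|\,M\big]\le\frac{1+o(1)}{2l}\sum_{i,j}w_{ij}R_{ij}^2 .$$
Split $R=E+(\tilde M-N_0)$. Since $E$ is constant, $\mathbb E\sum w_{ij}E_{ij}^2=(2+o(1))r\|E\|_F^2$. By (4.8), the corresponding expectation for $\tilde M-N_0$ over $\mathcal G$ is $O((r+\ln n)\sqrt{r/l})\|E\|_F^2$.

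The last quantity is $o(r)\|E\|_F^2$. This is clear if $r\ge\ln n$. Otherwise $\lambda\le2r$ gives $h\le\varphi(2r)\le r/6$, so that $l\ge n^{5/6}$, and the claim again follows. By the triangle inequality in the weighted norm,
$$\mathbb E\big[\|A-M_r\|_F^21_{\mathcal G}\big]\le(1+o(1))\frac rl\|E\|_F^2 .$$

*The truncation.* Whp $\|A-M_r\|_F\le\|E\|_F$, and then $\sigma_{r+1}(A)/\sigma_r(A)=O(\eta)$. Apply Lemma 2.1 first to $M$ and then to $A$:
$$\|M-A_r\|_F^2-\|M-M_r\|_F^2\le(1+o(1))\|A_r-M_r\|_F^2\le(1+o(1))\|A-M_r\|_F^2 .$$
Lemma 2.2(ii) completes the proof. ∎

## 5. Lower bounds and the optimal excess

### 5.1. Lower bounds for adaptive algorithms

In this section an algorithm may know $\Sigma$, use random bits, and choose each position in view of all previous answers. It outputs a matrix $N$ of rank at most $r$. We say that it has *cross type* if all but $o(nl)$ of the entries it reads lie in a set of at most $(2+o(1))l$ rows and columns. This covers any number of C-A iterations, and any sparse sketches, that stay within such a set.

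**Theorem 5.1.** *Fix any $\Sigma$ as in Assumption 2.1.*

*(i) For every algorithm that reads at most $(2+o(1))nl$ entries, there is a constant matrix $E$ satisfying Assumption 2.1 such that $\operatorname{exc}(N)\ge(1-o(1))\varepsilon_{\rm opt}$ whp.*

*(ii) For an algorithm of cross type the same holds with $\varepsilon_{\rm cross}$.*

*Proof.* Put $\mu:=\Lambda$ in case (i) and $\mu:=\lambda$ in case (ii), and let $\varepsilon:=2r^2/(l\mu)$. Take $E$ at random, with independent $\mathcal N(0,\nu^2)$ entries, where $\nu:=\sigma s^{-5}$. Whp it satisfies the bound of Assumption 2.1. It suffices to prove the claim for this random $E$, because Fubini's theorem then supplies a constant one.

Let $\Omega$ be the set of positions read. Let $\mathcal T$ consist of the random bits, these positions and the answers. Fix $\gamma>0$ and put
$$a_i:=\sum_{j:\,(i,j)\in\Omega}|v_j|^2,\qquad a_j':=\sum_{i:\,(i,j)\in\Omega}|u_i|^2,\qquad b:=\frac{\gamma l\mu}r .$$

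*Step 1: the uncertainty left in each row.* Let $W:=U\Sigma$. Given $V$ and the random bits, each position is determined by the previous answers. The likelihood of $\mathcal T$ is therefore a product of Gaussian densities over $\Omega$. Hence, given $(V,\mathcal T)$, the rows of $W$ are independent Gaussian vectors with covariances $\nu^2A_i^{-1}$, where
$$A_i:=\nu^2\Sigma^{-2}+\sum_{j:\,(i,j)\in\Omega}v_jv_j^T,\qquad\operatorname{tr}A_i\le1+a_i .$$

Let $C$ be the block diagonal matrix with blocks $(A_i+bI)^{-1}$. Viewed as a vector in $\mathbb R^{nr}$, the matrix $W$ is conditionally distributed as $\nu C^{1/2}g$ plus an independent vector, with $g$ standard Gaussian.

The map $W\mapsto(I-P_N)W$ is an orthogonal projector $\Pi$, determined by $\mathcal T$, whose kernel has dimension at most $r^2$. By (G3), $\|(I-P_N)W\|_F^2$ stochastically dominates $\nu^2|\Pi C^{1/2}g|^2$. Since $\|C\|_2\le1/b$, the variable $|\Pi C^{1/2}g|^2$ has mean at least $\operatorname{tr}C-r^2/b$ and variance at most $2nr/b^2$.

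Both $r^2/b$ and $\sqrt{nr}/b$ are $o(n\varepsilon)$. Moreover, $\operatorname{tr}(A_i+bI)^{-1}\ge r^2/(1+a_i+rb)$. By Chebyshev's inequality and (G1) for $V$, whp
$$\|(I-P_N)\tilde M\|_F^2\ge(1-o(1))\,\nu^2n\sum_i\frac{r^2}{1+a_i+rb}-o(\nu^2n^2\varepsilon). \tag{5.1}$$
Conditioning on $(U,\mathcal T)$ instead gives the same bound for $\|\tilde M(I-P_{N^T})\|_F^2$, with $a_j'$ in place of $a_i$.

*Step 2: the worth of an entry.* We show that whp there are sets $\mathcal R$ of rows and $\mathcal C$ of columns, each of size $n-o(n)$, such that
$$\sum_{i\in\mathcal R}a_i+\sum_{j\in\mathcal C}a_j'\le(1+\gamma+o(1))\,2nl\mu. \tag{5.2}$$
A position $(i,j)\in\Omega$ contributes
$$c_{ij}:=1_{\mathcal R}(i)|v_j|^2+1_{\mathcal C}(j)|u_i|^2$$
to the left side. Put $z_{ij}:=(|u_i|^2-\lambda)_++(|v_j|^2-\lambda)_+$. By Lemma A.1(i), the sum of $z_{ij}$ over all $n^2$ positions has mean at most $2nl\lambda/h$. So this sum is $o(nl\mu)$ whp, and it suffices to bound $c_{ij}-z_{ij}$.

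In case (i), let $\mathcal R$ consist of the rows with $|u_i|^2\le(1+\gamma)\Lambda/2$, and define $\mathcal C$ likewise. Since $\Lambda\ge2r$, Chebyshev's inequality shows that an index is excluded with probability at most $4/(\gamma^2\Lambda)=o(1)$. If both indicators equal 1, then $c_{ij}\le(1+\gamma)\Lambda$. Otherwise $c_{ij}\le\lambda+z_{ij}$. This proves (5.2).

In case (ii), let $\mathcal R$ and $\mathcal C$ consist of the rows and columns outside the cross. For a position in the cross, at most one indicator equals 1, so $c_{ij}\le\lambda+z_{ij}$. The $o(nl)$ other positions satisfy $c_{ij}\le2\lambda+z_{ij}$. Again (5.2) follows.

Add (5.1) and its counterpart for columns, keeping only the terms indexed by $\mathcal R$ and $\mathcal C$. There are $(2-o(1))n$ of them. By (5.2), their denominators sum to at most $(1+2\gamma+o(1))2nl\mu$. Apply the inequality between the arithmetic and harmonic means, and let $\gamma\to0$ slowly. We obtain that whp
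$$\|(I-P_N)\tilde M\|_F^2+\|\tilde M(I-P_{N^T})\|_F^2\ge(1-o(1))\,\nu^2n^2\varepsilon. \tag{5.3}$$

*Step 3: the two errors add.* Write $P:=P_N$, $Q:=P_{N^T}$ and $d:=\|N-\tilde M\|_F$. Then
$$d^2\ge\|(I-P)\tilde M\|_F^2+\|P\tilde M(I-Q)\|_F^2 .$$
The identity $\tilde M=\tilde M\tilde M^+\tilde M$ also gives
$$\|(I-P)\tilde M(I-Q)\|_F\le d^2/\sigma_r(\tilde M).$$
Thus the left side of (5.3) is at most $d^2(1+d^2/\sigma_r(\tilde M)^2)$. If $d^2\le\nu^2n^2\varepsilon$, then the last factor is $1+o(1)$ by Lemma 2.2(i), since $\varepsilon\le2$. In either case $d^2\ge(1-o(1))\nu^2n^2\varepsilon$ whp.

By (G1) and (2.1), whp
$$\|M_r-\tilde M\|_F^2\le2r(2\|E\|_2)^2=O(\nu^2rn)=o(\nu^2n^2\varepsilon).$$
So $\|N-M_r\|_F^2\ge(1-o(1))\nu^2n^2\varepsilon$. By Lemmas 2.1 and 2.2(i), the same bound holds for $\|M-N\|_F^2-\|M-M_r\|_F^2$. Finally, $\|M-M_r\|_F^2\le\|E\|_F^2=(1+o(1))\nu^2n^2$ whp. ∎

### 5.2. The optimal excess

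By Thm. 5.1, an excess tending to 0 can be guaranteed only if $\varepsilon_{\rm opt}\to0$. In this entire range both lower bounds are attained.

**Corollary 5.1.** *Let $\varepsilon_{\rm opt}\to0$. For all inputs of Assumption 2.1,*

*(i) an algorithm of cross type achieves $\operatorname{exc}(N)\lesssim\varepsilon_{\rm cross}$, and*

*(ii) an algorithm that reads $(2+o(1))nl$ entries achieves $\operatorname{exc}(N)\lesssim\varepsilon_{\rm opt}$.*

*In neither class can the bound be multiplied by a constant less than 1.*

*Proof.* The last claim follows from Thm. 5.1, because the excess is nonnegative. Since $\varepsilon_{\rm cross}\le2\varepsilon_{\rm opt}\to0$, we have $(l/r)(\lambda/r)\to\infty$. Split the values of $n$ into two classes.

If $l/r\ge\sqrt{\lambda/r}$, then $l/r\to\infty$. Cor. 4.1 gives (i), and it gives (ii) when $\lambda\ge2r$. Thm. 4.2 gives (ii) when $\lambda<2r$.

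If $l/r<\sqrt{\lambda/r}$, then $\lambda/r\to\infty$ and $l=o(\lambda)$. By (2.1), $l=o(\ln n)$. Here $\varepsilon_{\rm opt}=\varepsilon_{\rm cross}$ for large $n$, and both claims follow from Thm. 4.1 with the rule of Lemma B.1. ∎

# Appendix

## A. The tails of the $\chi^2$ distribution

**Lemma A.1.** *Let $h\ge1$ and $\varphi(\lambda)=h$, where $\lambda>r$. Then*

*(i) $\mathbb E(\chi_r^2-\lambda)_+\le(\lambda/h)e^{-h}$, and*

*(ii) $\mathbb P\{\chi_r^2\ge(1-\gamma)\lambda\}\ge c\gamma e^{-(1-\gamma/2)h}$ for $0<\gamma<1$ and an absolute constant $c>0$.*

*Proof.* The function $\varphi$ is convex and $\varphi(r)=0$. For $t\ge\lambda$ this gives $\varphi(t)\ge h(t-r)/(\lambda-r)\ge ht/\lambda$. Integrating the Chernoff bound $\mathbb P\{\chi_r^2\ge t\}\le e^{-\varphi(t)}$ over $t\ge\lambda$ proves (i).

By Stirling's formula, the density of $\chi_r^2$ at $t$ is at least $c'\sqrt r\,t^{-1}e^{-\varphi(t)}$, for an absolute $c'>0$. Consider the interval
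$$r+(1-\gamma)(\lambda-r)\le t\le r+(1-\gamma/2)(\lambda-r).$$
It lies in $[(1-\gamma)\lambda,\lambda]$, and on it $\varphi(t)\le(1-\gamma/2)h$ by convexity. Its probability is therefore at least
$$\frac{c'\gamma}2\cdot\frac{\sqrt r\,(\lambda-r)}\lambda\,e^{-(1-\gamma/2)h}.$$
Finally, $1\le\varphi(\lambda)\le(\lambda-r)^2/(4r)$. Hence $\lambda-r\ge\sqrt r$, and so $\sqrt r(\lambda-r)/\lambda\ge1/2$. ∎

## B. A selection rule for small budgets

Draw a uniformly random set $\mathcal S\subset\{r+1,\dots,n\}$ of size $\lfloor n/\ln n\rfloor$. Among the sets $\mathcal I\subset\mathcal S$ of size $l$ with $\operatorname{rank}X_{\mathcal I}=r$, return one that minimizes $\|X_{\mathcal S}X_{\mathcal I}^+\|_F$, breaking ties uniformly at random. This is a selection rule. With it, step 1 of Alg. 3.2 reads only $o(nl)$ entries, so the algorithm has cross type.

**Lemma B.1.** *If $l=o(\ln n)$, this rule has quality $r^2/(l\lambda)$.*

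*Proof.* Here $\lambda=(2+o(1))\ln n$. Write $X=G+D$ on the last $n-r$ rows, where $G$ is Gaussian and the rows of $D$ have length at most $1/s$. Whp all singular values of $X_{\mathcal S}$ are $(1+o(1))\sqrt{|\mathcal S|}$. It thus suffices to exhibit one set $\mathcal I\subset\mathcal S$ with $\sigma_r(X_{\mathcal I})^2\ge(1-o(1))l\lambda/r$.

By the Schur–Horn theorem, some rank-$r$ orthogonal projector in $\mathbb R^l$ has constant diagonal $r/l$. Hence there is an $l\times r$ matrix $\Phi$ with unit rows $f_1,\dots,f_l$ and $\Phi^T\Phi=(l/r)I$.

Split $\mathcal S$ into $l$ nearly equal blocks. In block $a$, select the row $g$ of $G$ that maximizes $\langle g,f_a\rangle$, and call this maximum $t_a$. Each block has $n^{1-o(1)}$ rows, so whp all $t_a$ are at least $(1-o(1))\sqrt{2\ln n}$.

The selection does not affect the component of $g$ orthogonal to $f_a$. Therefore $G_{\mathcal I}$ is distributed as
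$$\operatorname{diag}\big(t_a-\langle z_a,f_a\rangle\big)\,\Phi+Z,$$
where $Z$ is an $l\times r$ Gaussian matrix with rows $z_a$, independent of the $t_a$. Since $l=o(\ln n)$, whp $\|Z\|_2+\|D_{\mathcal I}\|_2=o(\sqrt{\ln n})$. It follows that
$$\sigma_r(X_{\mathcal I})\ge(1-o(1))\sqrt{2\ln n}\,\sqrt{l/r},$$
as required. ∎

**Remark B.1.** For $l=r=o(\ln n)$ the exhaustive search is unnecessary. By Lemma 4.1, the procedure of Alg. 3.1 applied to the rows in $\mathcal S$ has the same quality. So in this case the optimal excess is reached at sublinear arithmetic cost.

## References

[A55] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.*, **6**, 170–176, 1955.

[CFMY19] Y. Chen, J. Fan, C. Ma, Y. Yan, Inference and uncertainty quantification for noisy matrix completion, *Proc. Natl. Acad. Sci. USA*, **116**, 22931–22937, 2019.

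[CK20] A. Cortinovis, D. Kressner, Low-rank approximation in the Frobenius norm by column and row subset selection, *SIAM J. Matrix Anal. Appl.*, **41**, 1651–1673, 2020.

[DS01] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, North-Holland, 2001.

[EW26] E. N. Epperly, R. J. Webber, Sharp analysis of sketched least squares and randomized low-rank approximation, arXiv:2605.19096, 2026.

[FL18] F. Feppon, P. F. J. Lermusiaux, A geometric approach to dynamical model order reduction, *SIAM J. Matrix Anal. Appl.*, **39**, 510–538, 2018.

[G88] E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Mat. Sbornik*, **136**, 85–96, 1988.

[GOSTZ10] S. A. Goreinov, I. V. Oseledets, D. V. Savostyanov, E. E. Tyrtyshnikov, N. L. Zamarashkin, How to find a good submatrix, in *Matrix Methods: Theory, Algorithms, Applications*, 247–256, World Scientific, 2010.

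[H26] L. Huang, Revisiting CUR perturbation analysis: a local tangent-space expansion, arXiv:2605.13437, 2026.

[KS14] A. Krishnamurthy, A. Singh, On the power of adaptivity in matrix completion and approximation, arXiv:1407.3619, 2014.

[LPSZ19] Q. Luan, V. Y. Pan, J. Svadlenka, L. Zhao, Low rank approximation at sublinear cost, arXiv:1906.04327, first version 2019.

[O17] A. I. Osinsky, Probabilistic estimation of the rank 1 cross approximation accuracy, arXiv:1706.10285, 2017.

[O18] A. I. Osinsky, Rectangular maximum volume and projective volume search algorithms, arXiv:1809.02334, 2018.

[OZ18] A. I. Osinsky, N. L. Zamarashkin, Pseudo-skeleton approximations with better accuracy estimates, *Linear Algebra Appl.*, **537**, 221–249, 2018.

[PLSZ19] V. Y. Pan, Q. Luan, J. Svadlenka, L. Zhao, CUR low rank approximation of a matrix at sublinear cost, arXiv:1906.04112, 2019.

[SST06] A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.*, **28**, 446–476, 2006.

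[ZO18] N. L. Zamarashkin, A. I. Osinsky, On the existence of a nearly optimal skeleton approximation of a matrix in the Frobenius norm, *Doklady Mathematics*, **97**, 164–166, 2018.

[ZO21] N. L. Zamarashkin, A. I. Osinsky, On the accuracy of cross and column low-rank maxvol approximations in average, *Comput. Math. Math. Phys.*, **61**, 2021.
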